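\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Maximum-Principle Proof of Fully Distributed Adaptive
Cooperative Output Regulation with Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Li, Chen, and Ding on
adaptive cooperative output regulation of heterogeneous linear multi-agent
systems. As in their work, the exosystem is detectable, neighbors exchange
full estimates of its state, and the communication graph is a fixed directed
graph in which every subsystem is reachable from one that measures the
exosystem output. The proof follows only the subsystem with the largest
weighted estimation error, for which the adaptive observer obeys the
inequalities of scalar high-gain adaptation. It uses no $M$-matrix theory,
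Riccati equation, Young's inequality, or invariance principle. It also allows
any positive definite adaptation matrix and any locally Lipschitz gain
multiplier bounded below by one, including the constant one. Under the usual
solvability assumptions, state feedback regulation follows for nominal
subsystems and for subsystems with sufficiently small uncertainties.
\end{abstract}

\section{Introduction}

In cooperative output regulation, a network of subsystems must track or reject
the signal of an exosystem that only some of them can measure. A standard
solution equips each subsystem with a distributed observer of that signal and
applies a classical regulator to the estimate \cite{su2012}. A constant
coupling gain in such an observer has to be chosen from spectral information
about the whole graph. Adaptive gains remove this requirement and make the
design fully distributed.

For directed graphs, such a design was obtained by Li, Chen, and Ding
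\cite{lcd}, building on the consensus protocol of \cite{lwdr}. Their central
result is the convergence of the adaptive observer \cite[Theorem~1]{lcd}, from
which nominal and robust regulation are deduced \cite[Theorems~2 and~3]{lcd}.
The proof rewrites the observer in terms of neighborhood disagreements and
applies a diagonal Lyapunov matrix for a block of the Laplacian. An
integral-type Lyapunov function is then estimated with Young's inequality, a
Riccati equation, and a cubic gain multiplier that absorbs the remaining
terms. A second Lyapunov function accounts for the subsystems that measure the
exosystem, and LaSalle's principle gives convergence.

The simplest earlier argument of this kind that we know is due to Lv, Li,
Duan, and Feng \cite{lv}, for the related consensus problem. They replace the
multiplier by an additive term, which makes the Lyapunov function polynomial.
This changes the protocol, and the other ingredients remain: disagreement
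coordinates, the diagonal Lyapunov matrix, a matrix inequality, Young's
inequality, and LaSalle's principle. Closest in method to the present paper is
the work of Sun, Rantzer, Li, and Robertsson \cite{sun}, who study diagonal
adaptive gains in weighted $\ell^\infty$ and $\ell^1$ norms obtained from
$H$-matrix theory. Their convergence argument passes through a time after which
all gains exceed a threshold. For the observer considered here, such a time
need not exist (see Section~IV).

This paper proves the three theorems of \cite{lcd} for directed graphs, with
the observer and controllers unchanged. The proof rests on one observation.
After the estimation errors are given explicit weights, a subsystem with the
largest error either measures the exosystem, or sees a disagreement that is
comparable to this error and pulls the error toward zero. In the second case,
its gain is either large enough to reduce the maximum, or is growing at a rate
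at least proportional to the square of the maximum. A single Lyapunov function
records all of these cases.

The ingredients are classical. Maximum-type Lyapunov functions are familiar
from consensus \cite{moreau} and positive systems \cite{rantzer}. Our weights
are a discrete form of the exponential barrier used with elliptic maximum
principles \cite[Ch.~3]{gt}. The gain law and the quadratic penalty on the gain
error, which we truncate, come from high-gain adaptive stabilization
\cite{bw}. The contribution is their combination into a short proof. The
passage from the observer to regulation is standard
\cite{su2012,huang,lcd} and is included for completeness.

\section{Cooperative Output Regulation of Linear Multi-Agent Systems}

\subsection{Problem Statement}

Consider $N$ subsystems
\begin{equation}\label{plant}
\begin{aligned}
\dot x_i&=A_ix_i+B_iu_i+E_iv,\\
e_i&=C_ix_i+D_iv,\qquad i=1,\dots,N,
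\end{aligned}
\end{equation}
with states $x_i\in\mathbf R^{n_i}$, inputs $u_i\in\mathbf R^{m_i}$, and
regulated outputs $e_i\in\mathbf R^{p_i}$. The signal $v\in\mathbf R^q$ is the
state of the exosystem
\begin{equation}\label{exo}
\dot v=Sv,\qquad y_v=Fv.
\end{equation}
Subsystems $1,\dots,M$, where $1\le M<N$, measure $y_v$ and are called
informed. The others are uninformed. Communication takes place over a fixed
directed graph without self-loops. We set $a_{ij}=1$, and call $j$ a neighbor
of $i$, if there is an edge from $j$ to $i$. Otherwise $a_{ij}=0$. The
assumptions are those of \cite{lcd}.

{\it Assumption 1:} Every uninformed subsystem can be reached by a directed
path from some informed subsystem.

{\it Assumption 2:} All eigenvalues of $S$ lie in the closed right half-plane.

{\it Assumption 3:} Each pair $(A_i,B_i)$ is stabilizable.

{\it Assumption 4:} $(S,F)$ is detectable.

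{\it Assumption 5:} For each $i$ and each eigenvalue $\lambda$ of $S$, the
matrix
$\left[\begin{smallmatrix}A_i-\lambda I&B_i\\ C_i&0\end{smallmatrix}\right]$
has rank $n_i+p_i$.

A controller solves the cooperative output regulation problem if, for all
initial states, the closed-loop solution exists for all $t\ge0$, the adaptive
gains converge, and
\begin{enumerate}
\item[(i)] when $v=0$, all plant and controller states other than the gains
tend to zero;
\item[(ii)] for every $v(0)$, all $e_i$ tend to zero.
\end{enumerate}
Property (i) is the sense in which closed-loop asymptotic stability is
established in \cite{lcd}. Lyapunov stability is treated in
Remark~\ref{rem:stab}.

\subsection{Analysis of the Distributed Adaptive Controller}

Subsystem $i$ keeps an estimate $\xi_i\in\mathbf R^q$ of $v$. Write
$\zeta_i=\sum_{j}a_{ij}(\xi_i-\xi_j)$ for its disagreement with its neighbors.
The observer of \cite{lcd} is
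\begin{align}
\dot\xi_i&=S\xi_i+L(F\xi_i-y_v), && i\le M,\label{obs0}\\
\dot\xi_i&=S\xi_i-d_i\rho_i(\zeta_i)\zeta_i,\quad
\dot d_i=\zeta_i^T\Gamma\zeta_i, && i>M.\label{obs}
\end{align}
The errors $\bar\xi_i=\xi_i-v$ satisfy
$\zeta_i=\sum_ja_{ij}(\bar\xi_i-\bar\xi_j)$ and
\begin{equation}\label{err}
\dot{\bar\xi}_i=
\begin{cases}
(S+LF)\bar\xi_i,& i\le M,\\
S\bar\xi_i-d_i\rho_i(\zeta_i)\zeta_i,& i>M.
\end{cases}
\end{equation}

Under Assumption 1, let $h_i$ be the least number of nodes on a directed path
from an informed subsystem to $i$. Thus $1\le h_i\le N$, with $h_i=1$ for
$i\le M$. Given an inner product $\langle\cdot,\cdot\rangle$ on $\mathbf R^q$
with norm $|\cdot|$, put
\[
w_i=1-N^{-h_i}\in(0,1),\quad \delta=N^{-N},\quad
W=\max_{1\le i\le N}\frac{|\bar\xi_i|}{w_i}.
\]
The following maximum principle is all that we need from the graph.

\begin{lemma}\label{lem}
Suppose that Assumption 1 holds. If an uninformed subsystem $i$ attains the
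maximum in $W$, then
\[
\langle\bar\xi_i,\zeta_i\rangle\ge\delta|\bar\xi_i|^2
\quad\text{and}\quad |\zeta_i|\ge\delta W.
\]
\end{lemma}

\begin{IEEEproof}
Subsystem $i$ has at most $N-1$ neighbors, and one of them has $h_j=h_i-1$.
Hence
\[
\sum_ja_{ij}(w_i-w_j)\ge N^{1-h_i}-(N-1)N^{-h_i}=N^{-h_i}\ge\delta.
\]
Since $|\bar\xi_i|=w_iW$ and $|\bar\xi_j|\le w_jW$, the Cauchy--Schwarz
inequality gives
\[
\langle\bar\xi_i,\zeta_i\rangle
\ge|\bar\xi_i|\sum_ja_{ij}\bigl(|\bar\xi_i|-|\bar\xi_j|\bigr)
\ge\delta W|\bar\xi_i|.
\]
The first claim follows from $W\ge|\bar\xi_i|$. The second is trivial if
$W=0$, and otherwise follows from
$\langle\bar\xi_i,\zeta_i\rangle\le|\bar\xi_i||\zeta_i|$.
\end{IEEEproof}

\begin{theorem}\label{thm1}
Suppose that Assumptions 1 and 4 hold, and choose $L$ so that $S+LF$ is
Hurwitz. Let $\Gamma$ be symmetric positive definite. For $i>M$, let
$\rho_i:\mathbf R^q\to[1,\infty)$ be locally Lipschitz and let $d_i(0)\ge0$.
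Then every solution of \eqref{exo}--\eqref{obs} exists for all $t\ge0$, each
$\xi_i-v$ tends to zero, and each $d_i$ tends to a finite limit.
\end{theorem}

\begin{IEEEproof}
Take $\langle x,y\rangle=x^TQy$, where $Q>0$ solves
$Q(S+LF)+(S+LF)^TQ=-I$. There are constants $\mu,s,\gamma,\bar\gamma>0$ such
that, for all $x$,
\begin{gather*}
\langle x,(S+LF)x\rangle\le-\mu|x|^2,\qquad
\langle x,Sx\rangle\le s|x|^2,\\
\gamma|x|^2\le x^T\Gamma x\le\bar\gamma|x|^2.
\end{gather*}
The autonomous system for $(\bar\xi,d)$ is locally Lipschitz. Consider a
solution on its maximal interval $[0,T)$. The gains are nondecreasing, so
$d_i\rho_i\ge d_i\ge0$. With $\alpha=(s+\mu)/\delta$ and $r_+=\max\{r,0\}$, let
\begin{equation}\label{V}
V=\frac12W^2+\frac1{2\gamma\delta}\sum_{j>M}(\alpha-d_j)_+^2 .
\end{equation}

As a maximum of finitely many $C^1$ functions of time, $W^2$ is locally
Lipschitz, hence differentiable almost everywhere. Fix a time $t>0$ of
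differentiability and an index $i$ that attains the maximum at $t$. The
nonnegative function $W^2-|\bar\xi_i|^2/w_i^2$ vanishes at $t$, so its
derivative vanishes there too. Thus
\[
\dot V=\frac{\langle\bar\xi_i,\dot{\bar\xi}_i\rangle}{w_i^2}
-\frac1{\gamma\delta}\sum_{j>M}(\alpha-d_j)_+\dot d_j ,
\]
and every term of the sum is nonnegative. If $i\le M$, then \eqref{err} gives
$\dot V\le-\mu W^2$. If $i>M$, keep only the term $j=i$. Lemma~\ref{lem} gives
$\langle\bar\xi_i,\dot{\bar\xi}_i\rangle\le(s-\delta d_i)|\bar\xi_i|^2$ and
$\dot d_i\ge\gamma\delta^2W^2$, so
\[
\dot V\le\bigl[s-\delta d_i-\delta(\alpha-d_i)_+\bigr]W^2
\le(s-\delta\alpha)W^2=-\mu W^2 .
\]
Hence $\dot V\le-\mu W^2$ almost everywhere. Since $V$ is locally Lipschitz,
it is nonincreasing and
\begin{equation}\label{b1}
\frac12W(t)^2+\mu\int_0^tW(\tau)^2\,d\tau\le V(0).
\end{equation}
Because $|\zeta_j|\le2NW$ for every $j$, it follows that
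\begin{equation}\label{b2}
0\le d_j(t)-d_j(0)\le4N^2\bar\gamma V(0)/\mu,\qquad j>M.
\end{equation}
So $(\bar\xi,d)$ is bounded, $T=\infty$, and the monotone gains converge.
Since $V$ converges as well, \eqref{V} shows that $W^2$ has a limit. This
limit is zero, because $W^2$ is integrable by \eqref{b1}.
\end{IEEEproof}

\begin{remark}
Theorem 1 of \cite{lcd} is the special case $d_i(0)\ge1$, $\Gamma=P^2$, and
$\rho_i=(1+\zeta_i^TP\zeta_i)^3$, where $P>0$ solves $S^TP+PS+I-P^2=0$. One may
equally take $\Gamma=I$ and $\rho_i\equiv1$. The proof needs only that the
coefficient of $\zeta_i$ in \eqref{obs} be locally Lipschitz and at least
$d_i$. It therefore also covers the additive gain $d_i+\zeta_i^TP\zeta_i$ of
\cite{lv} when that gain is used in this observer. The quantities $w_i$,
$\delta$, and $\alpha$ occur only in the analysis, so the design remains fully
distributed.
\end{remark}

\begin{remark}
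The Lyapunov functions of \cite{lcd,lwdr,lv} contain products of the gains
with functions of the disagreements. Differentiating these products creates
positive terms, which $\rho_i$ must absorb. In \eqref{V} the gains and errors
are separate, so no such terms arise. In exchange, Lemma~\ref{lem} relies on
the coupling acting on the whole estimate. We therefore do not reprove the
consensus theorems of \cite{lwdr,lv}, where the coupling passes through an
input matrix. Nor do we treat the different, output-coupled observer that
\cite{lcd} proposes for undirected graphs.
\end{remark}

We turn to regulation. Under Assumption 5, the regulator equations
\begin{equation}\label{reg}
X_iS=A_iX_i+B_iU_i+E_i,\qquad 0=C_iX_i+D_i
\end{equation}
have a solution $(X_i,U_i)$ for any $E_i$ and $D_i$
\cite[Theorem~1.9]{huang}. The control law of \cite{lcd} is
\begin{equation}\label{con}
u_i=K_{1i}x_i+K_{2i}\xi_i .
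\end{equation}

\begin{theorem}\label{thm2}
Suppose that Assumptions 1--5 hold. Choose $K_{1i}$ so that $A_i+B_iK_{1i}$ is
Hurwitz, and let $K_{2i}=U_i-K_{1i}X_i$. Then \eqref{con}, together with any
observer from Theorem~\ref{thm1}, solves the cooperative output regulation
problem.
\end{theorem}

\begin{IEEEproof}
By \eqref{reg}, the variable $\tilde x_i=x_i-X_iv$ satisfies
\begin{equation}\label{casc}
\dot{\tilde x}_i=(A_i+B_iK_{1i})\tilde x_i+B_iK_{2i}\bar\xi_i,
\qquad e_i=C_i\tilde x_i .
\end{equation}
This is a Hurwitz linear system whose input tends to zero by
Theorem~\ref{thm1}. By variation of constants, $\tilde x_i\to0$, which gives
(ii). When $v=0$, we have $x_i=\tilde x_i$ and $\xi_i=\bar\xi_i$, which gives
(i).
\end{IEEEproof}

\begin{remark}\label{rem:stab}
Every equilibrium $(\tilde x,\bar\xi,d)=(0,0,d^*)$ with all $d_i^*\ge\alpha$
is also Lyapunov stable. Indeed, $V(0)\to0$ as the initial state approaches
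such a point. Then \eqref{b1} and \eqref{b2} keep $\bar\xi$ and $d-d^*$
uniformly small, and \eqref{casc} does the same for $\tilde x$. Equilibria
with smaller gains can be unstable, also for the parameters of \cite{lcd}, as
Section~IV shows.
\end{remark}

\section{Robust Cooperative Output Regulation of Uncertain Multi-Agent Systems}

\subsection{Problem Formulation}

Now let $A_i,B_i,C_i,D_i,E_i$ be perturbations of nominal matrices
$\bar A_i,\bar B_i,\bar C_i,\bar D_i,\bar E_i$, and let $p_i=p$ for all $i$.
The robust problem asks for one choice of the design parameters that achieves
(i) and (ii) for all perturbations in some neighborhood of zero.

\subsection{Analysis of the Internal-Model Controller}

Let $\chi$ be the characteristic polynomial of $S$. Take a controllable
single-input pair $(\beta,b)$ such that $\beta$ has minimal polynomial $\chi$.
Then $G_1=I_p\otimes\beta$ and $G_2=I_p\otimes b$ form a $p$-copy internal
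model of $S$ \cite{davison,huang}. The control law of \cite{lcd} is
\begin{equation}\label{con2}
\begin{aligned}
u_i&=K_{xi}x_i+K_{zi}z_i,\\
\dot z_i&=G_1z_i+G_2(C_ix_i+D_i\xi_i).
\end{aligned}
\end{equation}
With $\eta_i=[x_i^T,z_i^T]^T$, the closed loop reads
$\dot\eta_i=A_{ci}\eta_i+B_{ci}v+Y_{ci}\bar\xi_i$, where
\begin{gather*}
A_{ci}=\begin{bmatrix}A_i+B_iK_{xi}&B_iK_{zi}\\G_2C_i&G_1\end{bmatrix},\\
B_{ci}=\begin{bmatrix}E_i\\G_2D_i\end{bmatrix},\qquad
Y_{ci}=\begin{bmatrix}0\\G_2D_i\end{bmatrix}.
\end{gather*}

\begin{theorem}\label{thm3}
Suppose that Assumptions 1, 2, and 4 hold, and that $K_{xi}$ and $K_{zi}$ make
the nominal value of each $A_{ci}$ Hurwitz. Then \eqref{con2}, together with
any observer from Theorem~\ref{thm1}, solves the robust cooperative output
regulation problem.
\end{theorem}

\begin{IEEEproof}
All $A_{ci}$ remain Hurwitz for perturbations in a neighborhood of zero. Fix
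such a perturbation. By Assumption 2, $A_{ci}$ and $S$ have no common
eigenvalue, so the Sylvester equation $X_{ci}S=A_{ci}X_{ci}+B_{ci}$ has a
solution $X_{ci}=[X_{xi}^T,X_{zi}^T]^T$.

We claim that $C_iX_{xi}+D_i=0$. For each row $y$ of this matrix, the lower
block of the Sylvester equation gives $ZS=\beta Z+by$, where $Z$ is the
corresponding block of $X_{zi}$. Since $(\beta,b)$ is controllable, a change
of basis makes $\beta$ the companion matrix of $\chi$ and $b$ the last unit
vector. The rows of $Z$ then satisfy $Z_{k+1}=Z_kS$ for $k<q$, and the last
row of the equation reads $y=Z_1\chi(S)$. Hence $y=0$ by the Cayley--Hamilton
theorem.

Consequently, $\tilde\eta_i=\eta_i-X_{ci}v$ satisfies
\[
\dot{\tilde\eta}_i=A_{ci}\tilde\eta_i+Y_{ci}\bar\xi_i,\qquad
e_i=\begin{bmatrix}C_i&0\end{bmatrix}\tilde\eta_i .
\]
Properties (i) and (ii) follow as they did from \eqref{casc}.
\end{IEEEproof}

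\begin{remark}
Theorem~\ref{thm3} contains \cite[Theorem~3]{lcd}. Assumptions 3 and 5,
imposed there on the nominal matrices, serve only to ensure that suitable
$K_{xi}$ and $K_{zi}$ exist \cite[Lemma~1.26]{huang}.
Remark~\ref{rem:stab} applies with $\tilde\eta$ in place of $\tilde x$.
\end{remark}

\section{Illustrative Example}

Let $N=2$, $M=1$, $a_{21}=1$, $S=2$, $F=1$, $L=-3$, $\Gamma=1$, and
$\rho_2\equiv1$. Start from $\bar\xi_1(0)=0$, $\bar\xi_2(0)=\varepsilon$, and
$d_2(0)=1$. Then $\bar\xi_1\equiv0$ and
\[
\dot{\bar\xi}_2=(2-d_2)\bar\xi_2,\qquad \dot d_2=\bar\xi_2^2,
\]
so $\bar\xi_2^2+(d_2-2)^2=1+\varepsilon^2$ at all times.

If $\varepsilon=0$, the gain stays at $1$ and never reaches the stabilizing
range $d_2>2$. The truncated penalty in \eqref{V} requires no gain to do so.
If $\varepsilon\ne0$, the gain rises to $2+\sqrt{1+\varepsilon^2}$, and the
magnitude of the error peaks at $\sqrt{1+\varepsilon^2}$ before tending to
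zero. The equilibrium with $d_2=1$ is thus unstable, although the error always
converges. It is also unstable for the $\Gamma$ and $\rho_2$ of \cite{lcd},
since $\rho_2(0)=1$ there and the linearization has the eigenvalue $1$.

\section{Conclusion}

For fixed directed graphs satisfying Assumption 1 and a detectable exosystem,
convergence of the adaptive observer of \cite{lcd} follows from a weighted
maximum principle and one scalar differential inequality. The nominal and
robust state feedback regulation theorems are direct consequences. The proof
also shows that this observer needs neither the Riccati equation nor the cubic
multiplier. The argument does not cover observers that exchange only part of
their estimates.

\end{document}
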